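# The Price of Staying "Balanced": Tight Bounds for Linear Programming by Ratio Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Freund calls an infeasible-start algorithm β-balanced if every iterate satisfies $c^Tx - z^* \le \beta\,\xi^Tx$, where $\xi^Tx$ is the feasibility gap. We determine the cost of this requirement for algorithms that discover the inequalities of a linear program one at a time, by ratio tests or by pricing. Suppose that the warm start costs at most $z^*$, and that the Phase I region lies between two balls about it whose radii have ratio $\kappa \ge 32$. Let $\bar\theta$ bound the optimal multiplier of the constraint $\xi^Tx=0$. In sufficiently high dimension, reducing the gap by a factor $\varepsilon\le 1/8$ takes a β-balanced algorithm $\Theta(\ell\kappa^2/\varepsilon^2)$ iterations in the worst case. Here $\ell$ is the least integer $\ge 2$ with $\ell^\ell \ge \min\{\kappa/\varepsilon,\bar\theta/\beta\}$. If only the final answer must be balanced, the complexity is $\Theta(\kappa^2/\varepsilon^2)$. The lower bound holds for randomized algorithms, and also for deterministic algorithms allowed up to a small multiple of $\kappa^2/\varepsilon^2$ unbalanced iterates. In every dimension $d$, we also give a balanced algorithm that takes $O(d\ln(2\kappa/\varepsilon))$ iterations.

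**Key Words:** Linear program, warm start, β-balance, lower bound, ratio test, level-set method.

**Running Header:** The Price of Balance

## 1. Introduction:

This paper studies how fast an algorithm can move from an infeasible "warm start" toward an optimal solution of a linear program while keeping its objective value under control. The form of control is the one introduced by Freund [5], [6]. An algorithm is β-balanced if all of its iterates satisfy

$$c^Tx - z^* \le \beta\,\xi^Tx,$$

where $z^*$ is the optimal value and $\xi^Tx$ is the Phase I objective. Since $z^*$ is unknown, such an algorithm must acquire evidence that a region is balanced before entering it.

Working in the combined Phase I – Phase II format of Anstreicher [1], Freund [6] gives a β-balanced method that improves its error bounds by a fixed factor every $O(n)$ iterations, where $n$ is the number of inequalities. He raises two questions that concern us: whether the dependence on $n$ can be reduced, and whether there is a natural choice of β. For infeasible starts in general, Ye, Todd and Mizuno [17] obtained the order $\sqrt n$. Methods that examine one inequality at a time can remove the dependence on size altogether, at the expense of a worse dependence on accuracy. We ask how good such a size-free bound can be for a β-balanced algorithm, and how it depends on β.

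The closest earlier work is on level-set methods; see Lemaréchal, Nemirovskii and Nesterov [10], Harchaoui, Juditsky and Nemirovski [8], and Aravkin et al. [2]. Like the method of [6], these raise a lower bound toward $z^*$ while minimizing infeasibility. Their complexity bounds exceed the cost of a single subproblem by a logarithmic factor. Deng, Lan and Lin [4] refine this factor in terms of the Lagrange multipliers, but it remains $\ln(1/\varepsilon)$ when the multipliers are large. The classical lower bound of Nemirovski and Yudin [11] has order $\varepsilon^{-2}$, with no such factor.

We show that the complexity of balanced algorithms lies strictly between these bounds. Suppose that the warm start has feasibility gap $1$ and costs at most $z^*$. Let κ be the ratio of the radii of an outer and an inner ball for the Phase I region, both centered at the warm start. Let ε be the target gap, and let $\bar\theta$ bound the multiplier $|\theta^*|$ that appears in Theorem 5.1 of [6]. Put

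$$N = \kappa/\varepsilon, \qquad \Lambda = \min\{N,\ \bar\theta/\beta\}, \qquad \ell = \min\{k\in\mathbb Z : k \ge 2,\ k^k \ge \Lambda\}. \tag{1.1}$$

For large Λ, the number $\ell$ has order $\ln\Lambda/\ln\ln\Lambda$. If $\kappa\ge32$, $\varepsilon\le1/8$, and the dimension is at least $200\,\ell^2N^2\ln N$, then the worst-case numbers of tests are as follows.

| Requirement | Number of tests |
|---|---|
| The final answer is β-balanced | $\Theta(N^2)$ |
| Every iterate is β-balanced | $\Theta(\ell N^2)$ |
| The final answer is β-balanced, and fewer than $N^2/3200$ iterates are not (deterministic algorithms) | $\Theta(\ell N^2)$ |

The first row is classical in substance. Our contribution is the upper and lower bounds in the other two rows. In this model they identify $\beta \approx \bar\theta$ as the natural choice. It is the smallest order of β at which the price of balance stays bounded as $\varepsilon\to0$, and a larger β saves only a constant factor.

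Algorithm 1 of [6] reads every inequality at every step, so the lower bounds do not apply to it as stated. They do apply to balanced "build-up" versions of it, in the spirit of [9], that acquire inequalities through these tests. Any amount of computation on the inequalities already found is permitted.

Several ingredients are borrowed. Hiding nearly orthogonal directions is the technique of [11], in the randomized form used in [16] and elsewhere. The trade-off between a decrease in value and a decrease in slope is familiar from Radzik's analysis of Newton's method [14]. The use of a ratio test as a subgradient oracle is as in Renegar [15]. What is added here is a construction that forces a full Phase I search at each of $\Omega(\ell)$ objective levels. The matching algorithm gains a factor $\ell$ in its cost margin from each search that fails.

Section 2 gives the assumptions and the model. Section 3 constructs the hard linear programs, and Section 4 proves the lower bounds. Section 5 presents the matching algorithm. Section 6 treats unbalanced algorithms and low dimension, and Section 7 lists open questions.

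## 2. Notation, Assumptions, and the Model of Computation:

**Notation.** Norms are Euclidean, and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. All constants in $O$, $\Omega$ and $\Theta$ are absolute. We take $\bar\theta/0=\infty$.

**The Phase I – Phase II Problem.** After the equations $Ax=b$ are eliminated, the problem of [6] takes the form

$$\text{LP:}\qquad z^* = \min\{c^Tx : x\in P,\ \xi^Tx = 0\}.$$

The Phase I region $P\subset\mathbb R^d$ is given by a finite ordered list of linear inequalities, which imply $\xi^Tx\ge0$. A point $x\in\mathbb R^d$ is *β-balanced* if

$$c^Tx - z^* \le \beta\,\xi^Tx. \tag{2.1}$$

We assume the following.

A(i) The algorithm is given $(c,\xi,x^0,r,\kappa,\bar\theta,\beta,\varepsilon)$. The vectors $c$ and $\xi$ are linearly independent, $\xi^Tx^0=1$, $\beta\ge0$, $0<\bar\theta\le\infty$, and $0<\varepsilon<1$.

A(ii) $\mathcal B(x^0,r)\subset P\subset\mathcal B(x^0,\kappa r)$, where $r>0$.

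A(iii) LP is feasible, and $c^Tx^0\le z^*$.

A(iv) If $\bar\theta<\infty$, then $c^Tx-z^*\ge-\bar\theta\,\xi^Tx$ for all $x\in P$.

For fixed $(d,\kappa,\bar\theta,\beta,\varepsilon)$, a problem satisfying these assumptions is called an *instance*. By Proposition A.3 of [6], A(iv) holds whenever $\bar\theta\ge|\theta^*|$ for an optimal multiplier $\theta^*$ of the constraint $\xi^Tx=0$.

Assumption A(iii) makes the warm start balanced for every β, so that different values of β can be compared. If $x^0$ is only known to be β-balanced, as in [6], replace $(c,\beta,\bar\theta)$ by $(c-\beta\xi,0,\infty)$. This leaves LP and (2.1) unchanged and restores A(iii).

**Iterations.** In each iteration the algorithm chooses a trial point $q\in\mathcal B(x^0,3\kappa r)$ and performs one of two tests.

*Ratio test.* The algorithm also chooses a convex combination $p$ of $x^0$ and earlier iterates that lie in $P$. The new iterate is the last point of the segment $[p,q]$ in $P$. If $q\notin P$, the test reports the inequality that permits the shortest step, among those violated by $q$.

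*Pricing test.* The new iterate is $q$. If $q\notin P$, the test reports the most violated inequality.

Ties go to the earliest inequality in the list, and a report consists of that inequality's coefficients. For ratio tests, A(ii) shows that the bound on $q$ is no restriction. The algorithm has no other access to the list. It may randomize, and it may compute without limit between tests. If its answers fit no instance, it is deemed to stop, so it can be run on any list.

The following fact is immediate by induction on $k$.

**Proposition 2.1 (Deletion).** Fix the random choices of an algorithm. Deleting inequalities that are not reported in the first $k$ iterations changes neither those iterations nor the test chosen in iteration $k+1$. ■

An *ε-solution* is a β-balanced point $x\in P$ with $\xi^Tx\le\varepsilon$. It satisfies $-\bar\theta\varepsilon\le c^Tx-z^*\le\beta\varepsilon$, which is the type of guarantee in Theorem 5.1 of [6]. A run is *successful* if it returns one of its iterates and that iterate is an ε-solution. A run is *balanced* if all of its iterates satisfy (2.1).

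## 3. A Family of Linear Programs that Hides its Optimal Value

Throughout Sections 3 and 4 we assume

$$\kappa\ge32,\qquad \varepsilon\le1/8,\qquad d\ge200\,\ell^2N^2\ln N. \tag{3.1}$$

In particular $N\ge256$. Set

$$K=\lceil \ell/10\rceil,\quad M=10K,\quad T=\lfloor N^2/3000\rfloor,\quad \delta=\frac{\varepsilon}{5K},\quad r=\frac14,\quad R=\frac\kappa4 .$$

Then $T\ge N^2/3200$ and $R\ge8$. If $K\ge2$, then $\ell-1\ge10(K-1)$, and the minimality of $\ell$ gives

$$\Lambda>(\ell-1)^{\ell-1}\ge(640K)^{K-1}\ge64M^{K-1}. \tag{3.2}$$

We can therefore fix $\lambda>0$ such that

$$\lambda M^{K-1}\le\bar\theta,\qquad\text{and}\qquad \lambda\ge\beta\ \text{ if }K\ge2. \tag{3.3}$$

Let $D=d-2$ and write $x=(u,t,\rho)\in\mathbb R^{D}\times\mathbb R\times\mathbb R$. All of the programs share the data

$$\xi^Tx=\rho,\qquad c^Tx=\lambda t,\qquad x^0=(0,0,1).$$

They also share the inequalities of a fixed polytope $W$ with

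$$\mathcal B(x^0,R/2)\cap\{\rho\ge0\}\ \subset\ W\ \subset\ \mathcal B(x^0,R)\cap\{\rho\ge0\}.$$

Define

$$\psi_i(t)=(2-i/K)\varepsilon-t/M^i\quad(0\le i<K),\qquad \psi_K(t)=\varepsilon .$$

Each of these lines starts slightly below its predecessor and is much flatter. For $i<K$, let $t_i$ be the root of $\psi_i$. Then

$$\varepsilon M^i\le t_i\le2\varepsilon M^i\le R/8. \tag{3.4}$$

The last inequality follows from (3.2) if $K\ge2$, and from (3.1) if $K=1$.

Let $b_{ij}\in\mathbb R^D$, for $1\le i\le K$ and $1\le j\le T$, be independent Gaussian vectors with mean zero and covariance $I/D$. The remaining inequalities are of two kinds:

$$\begin{aligned}
&\text{Gate } i\ \ (0\le i<K): && \rho\ge\psi_i(t);\\
&\text{Block } i\ \ (1\le i\le K): && \rho\ge\psi_i(t)+2\delta+b_{ij}^Tu,\qquad j=1,\dots,T.
\end{aligned}$$

Fix an order on all of the inequalities. For $1\le i\le K$, let $P_i$ be defined by $W$, gates $0,\dots,i-1$, and blocks $1,\dots,i$. Thus $P_1\supset\dots\supset P_K$.

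The idea is that the last gate determines the optimal value, while block $i$ conceals gate $i$. Until an algorithm has exhausted block $i$, it cannot rule out that it is solving $P_i$. The later blocks are visible only from points that are unbalanced for $P_i$.

Call the vectors *regular* if the $D\times KT$ matrix with columns $b_{ij}$ has all of its singular values in $[0.9,1.1]$.

**Proposition 3.1 (Properties of $P_i$).** Suppose the vectors are regular. Let $P'$ be obtained from $P_i$ by adding at most $T$ members of later blocks. Then $P'$ defines an instance, and its optimal value is $\lambda t_{i-1}$.

**Proof:** On $\mathcal B(x^0,1/4)$ we have $\rho\ge3/4$. On the same ball, the right side of each gate or block inequality is at most $2.4\varepsilon+\sqrt{1+1.1^2}/4<3/4$. Together with the choice of $W$, this gives A(ii).

Gate $i-1$ states that every point of $P'$ satisfies

$$t-t_{i-1}\ge-M^{i-1}\rho. \tag{3.5}$$

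Hence $z^*\ge\lambda t_{i-1}$.

To see that this value is attained, select the members of block $i$, the members of block $i-1$ if $i\ge2$, and the added inequalities. At most $3T$ inequalities are selected. By regularity there is a vector $u^*$ with $b_{lj}^Tu^*=-3\varepsilon$ for the selected pairs $(l,j)$, with $b_{lj}^Tu^*=0$ for all other pairs, and with

$$\|u^*\|^2\le27T\varepsilon^2/0.81\le R^2/5 .$$

Let $x^*=(u^*,t_{i-1},0)$. By (3.4),

$$\|x^*-x^0\|^2\le R^2/5+R^2/64+1\le R^2/4,$$

so $x^*\in W$. Gates $0,\dots,i-1$ hold at $x^*$ because the roots $t_l$ increase with $l$. A selected inequality has right side at most $2\varepsilon+2\delta-3\varepsilon<0$. A member of a block $l\le i-2$ has right side at most $2\varepsilon-\varepsilon M+2\delta<0$.

Thus $x^*$ is feasible and $z^*=\lambda t_{i-1}>0=c^Tx^0$, which gives A(iii). Finally, (3.5) and (3.3) give A(iv). ■

Now fix an algorithm, whose random choices are independent of the vectors, and run it on $P_K$. Let $E$ be the event that the vectors are regular and that the following holds for every iteration $k\le KT$:

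$$|b_{ij}^Tu|\le\delta\ \text{ at the $k$-th iterate, for every $(i,j)$ not reported before iteration $k$.} \tag{3.6}$$

**Proposition 3.2 (Unreported Directions).** The event $E$ has probability at least $11/12$.

**Proof:** We have $D\ge199\,\ell^2N^2\ln N$ and $\sqrt{KT/D}\le0.05$. By Proposition A.1, regularity fails with probability at most $2e^{-D/800}\le1/24$.

Fix $(i,j)$, and consider the auxiliary run on $P_K$ with this one inequality deleted. Its first $KT$ tests involve at most $2KT$ points $p$ and $q$. These points are independent of $b_{ij}$ and have $\|u\|\le3R$. Each of them therefore has $|b_{ij}^Tu|>\delta$ with probability at most

$$2\exp\left(-\frac{D\delta^2}{18R^2}\right)=2\exp\left(-\frac{16D}{450K^2N^2}\right)\le2N^{-7}.$$

Suppose $(i,j)$ is not reported before iteration $k$ of the true run. By Proposition 2.1, the two runs then choose the same $k$-th test. The true iterate is $q$ or a point of $[p,q]$, so it inherits the bound $|b_{ij}^Tu|\le\delta$ from these points.

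Since $KT\le N^3$, a union bound shows that (3.6) fails with probability at most $4(KT)^2N^{-7}\le4/N\le1/24$. ■

**Proposition 3.3 (Concealment).** Suppose $E$ holds. Let $x=(u,t,\rho)$ be the $k$-th iterate of the run on $P_K$, where $k\le KT$. Suppose some member of block $i$ has not been reported before iteration $k$. Then:

(i) If $i<K$, iteration $k$ does not report gate $i$.

(ii) If $i=K$, then $x$ is not a point of $P_K$ with $\rho\le\varepsilon$.

(iii) If iteration $k$ reports a previously unreported member of a block $l>i$, then $\lambda(t-t_{i-1})>\beta\rho$. That is, $x$ is not β-balanced for $P_i$.

**Proof:** By (3.6), the unreported member of block $i$ has right side at least $\psi_i(t)+\delta$ at $x$. Since $\psi_K=\varepsilon$, this proves (ii).

When either test reports a gate or a block member, its right side at $x$ is at least ρ. That right side is also the largest among all gates and block members. This proves (i).

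In case (iii), the reported right side is at most $\psi_l(t)+3\delta$ by (3.6). Consequently

$$\rho\le\psi_l(t)+3\delta,\qquad \psi_i(t)-\psi_l(t)\le2\delta .$$

The affine function $\psi_i-\psi_l$ has value at least $\varepsilon/K=5\delta$ at zero, and its slope lies in $[-M^{-i},0)$. Therefore

$$t\ge3\delta M^i=6\varepsilon M^{i-1}.$$

By (3.4), $t-t_{i-1}\ge4\varepsilon$. Since $t>0$, we also have $\rho\le2\varepsilon+3\delta<3\varepsilon$. Here $K\ge2$, so $\lambda\ge\beta$ by (3.3), and (iii) follows. ■

## 4. The Lower Bounds

In this section we prove the following two theorems.

**Theorem 4.1 (Balanced Algorithms).** Assume (3.1). Suppose that on every instance, the run of a randomized algorithm is both successful and balanced with probability at least $2/3$. Then on some instance its expected number of iterations is at least $2^{-17}\ell N^2$.

**Theorem 4.2 (Occasional Violations Do Not Help).** Assume (3.1). Suppose that on every instance, a deterministic algorithm is successful and violates (2.1) in fewer than $N^2/3200$ iterations. Then on some instance it takes at least $2^{-15}\ell N^2$ iterations.

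The allowance in Theorem 4.2 has the largest possible order, because Proposition 6.1 finds an ε-solution in $\lceil36N^2\rceil$ unrestricted iterations.

**Proof of Theorem 4.1:** Run the algorithm on $P_1,\dots,P_K$ with the same random choices. Let $S_i$ be the event that the run on $P_i$ is successful and balanced. Let $X$ be the number of iterations on $P_K$.

We claim that if $E$, $S_i$ and $S_K$ hold and $X\le KT$, then the run on $P_K$ reports every member of block $i$. For $i=K$, this is Proposition 3.3(ii).

Let $i<K$, and suppose that some member of block $i$ is never reported. Since block $K$ is reported, there is a first iteration $k$ that reports an inequality not in the list of $P_i$. At the start of that iteration, each of the blocks $i,\dots,K$ has an unreported member. By Proposition 3.3(i), the reported inequality is not a gate. It therefore belongs to a block $l>i$. By Proposition 3.3(iii), the iterate $x$ is not β-balanced for $P_i$.

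By Proposition 2.1, the run on $P_i$ has the same first $k-1$ iterations and the same $k$-th test. Its $k$-th iterate $x'$ is β-balanced for $P_i$, since $S_i$ holds.

If the test is a pricing test, then $x=x'$, a contradiction. If it is a ratio test, then $x\in[p,x']$ because $P_K\subset P_i$. The point $p$ is a convex combination of points that are β-balanced for $P_i$. Since (2.1) defines a half-space, $x$ is also β-balanced for $P_i$, again a contradiction. This proves the claim.

Each iteration reports at most one inequality, so

$$X\ \ge\ T\sum_{i=1}^K\mathbf 1[E\cap S_i\cap S_K]. \tag{4.1}$$

This inequality is trivially true when $X>KT$.

For regular vectors, every $P_i$ is an instance, and each $S_i$ fails with probability at most $1/3$. By Proposition 3.2, each event in (4.1) thus has probability at least $11/12-2/3=1/4$. The right side of (4.1) vanishes unless the vectors are regular. Hence for some regular choice of the vectors, the expectation of $X$ is at least

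$$KT/4\ \ge\ \ell N^2/128000\ \ge\ 2^{-17}\ell N^2. \qquad ■$$

**Proof of Theorem 4.2:** Choose vectors for which $E$ holds, and suppose that the run on $P_K$ takes fewer than $KT$ iterations. By Proposition 3.3(ii), it reports all of block $K$. Some block $i<K$ is then not completely reported.

Consider the first $T$ distinct reported inequalities that are not in the list of $P_i$. None of them is a gate. Indeed, by Proposition 3.3(i), a gate $l\ge i$ can be reported only after all of block $l$. This never happens for $l=i$, and for $l>i$ it requires $T$ distinct inequalities outside the list of $P_i$ to have been reported already.

Add these $T$ inequalities to $P_i$, obtaining $P'$. By Proposition 3.1, $P'$ is an instance with optimal value $\lambda t_{i-1}$. By Proposition 2.1, the runs on $P'$ and $P_K$ agree until all $T$ have been reported. By Proposition 3.3(iii), each of these $T$ first reports occurs at an iterate that is not β-balanced for $P'$.

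Since $T\ge N^2/3200$, this contradicts the hypothesis. The run on $P_K$ therefore takes at least $KT\ge2^{-15}\ell N^2$ iterations. ■

**Remark 4.1 (Level-Set Methods).** Take $\kappa=32$ and $\beta=0$, and write $y=(u,t)$. Let $g(y)$ be the maximum of zero and the right sides of the gates and block members of $P_i$. Then $g$ is convex and $1.5$-Lipschitz. The problem

$$\min\{\lambda t: g(y)\le0,\ \|y\|\le\sqrt{15}\}$$

has optimal value $\lambda t_{i-1}$, and a pricing test at $(y,0)$ supplies the value and a subgradient of $g$.

Consider a method that evaluates $g$ only at points of this ball that cost at most the optimal value, and that must find such a point with $g\le\varepsilon$. The proof of Theorem 4.1 shows that, in the dimensions (3.1), it needs

$$\Omega\left(\frac{\ln(1/\varepsilon)}{\varepsilon^{2}\ln\ln(1/\varepsilon)}\right)$$

evaluations. Thus, for black-box nonsmooth constraints, the logarithmic overhead in [2] is necessary up to a factor $\ln\ln(1/\varepsilon)$, however much information is carried from one subproblem to the next.

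## 5. A β-Balanced Algorithm that Attains the Lower Bound

Rescale the variables so that $r=1$. Let $H=\{q:\xi^Tq=0\}$, and let $\bar c$ be the orthogonal projection of $c$ onto $H$. Scale $c$, β and $\bar\theta$ by a common factor so that $\|\bar c\|=1$. Let $x^*$ be an optimal solution of LP.

By A(ii), the inequalities of $P$ can be written as $a_j^T(x-x^0)\le1$ with $\|a_j\|\le1$. Define

$$h(q)=\max_j\,a_j^T(q-x^0)-1,\qquad q\in H.$$

To *probe* a point $q\in H$ is to perform the ratio test from $x^0$ toward $q_\varepsilon=\varepsilon x^0+(1-\varepsilon)q$. The probe is *blocked* if $q_\varepsilon\notin P$.

**Proposition 5.1 (Properties of Probes).**

(i) The function $h$ is convex, $1$-Lipschitz and nonnegative on $H$, and $h(x^*)=0$.

(ii) If the probe of $q$ is blocked, then $h(q)>\varepsilon$, and the probe yields $h(q)$ and a subgradient of norm at most $1$.

(iii) If $c^Tq\le z^*+\beta\varepsilon$, the iterate of the probe is β-balanced. If in addition the probe is not blocked, this iterate is an ε-solution.

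(iv) If $\bar\theta<\infty$, then $z^*-c^Tq\le\bar\theta\,h(q)$ for all $q\in H$.

**Proof:** (i) Convexity and the Lipschitz bound are clear. If $h(q)<0$, then $q$ is interior to $P$, which is impossible for $q\in H$. Also $h(x^*)\le0$ because $x^*\in P$.

(ii) The probe is blocked exactly when $(1-\varepsilon)(1+h(q))>1$. The blocking inequality then attains the maximum that defines $h(q)$.

(iii) We have $\xi^Tq_\varepsilon=\varepsilon$. By A(iii), both $x^0$ and $q_\varepsilon$ satisfy (2.1), and so does the segment between them.

(iv) Write $h=h(q)$. The point $x=(hx^0+q)/(1+h)$ lies in $P$ and has $\xi^Tx=h/(1+h)$. By A(iv) and A(iii),

$$-\bar\theta h\le(1+h)(c^Tx-z^*)\le c^Tq-z^*. \qquad ■$$

The algorithm keeps a point $\bar q$, an upper bound $v$ on $h(\bar q)$, and a margin $m$ by which the cost can safely rise. It searches only within distance $2\kappa/\ell$ of $\bar q$, and seeks only a relative improvement of $1/(4\ell)$. These two factors of $\ell$ cancel in the cost of the search. A search that fails proves that the margin can be multiplied by $\ell$.

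**Algorithm A** $(c,\xi,x^0,\kappa,\bar\theta,\beta,\varepsilon)$

**Step 0 (Initialization).** Let $\bar q$ minimize $c^Tq$ over $H\cap\mathcal B(x^0,\kappa)$. Set $\Delta=\kappa$.

**Step 1 (Begin a Stage).** Set

$$\omega=\frac{\beta\varepsilon^2}{2\Delta},\quad C=H\cap\mathcal B(x^0,3\kappa-\Delta),\quad \bar q\leftarrow\bar q-\Delta\bar c,\quad v=2\Delta,\quad m=\frac{\Delta+\omega}2 .$$

**Step 2 (Search).** Let

$$S=\{q\in C:\ \|q-\bar q\|\le2\kappa/\ell,\ \ c^Tq\le c^T\bar q+m\}.$$

Starting at $\bar q$, apply the projected subgradient method to $h$ on $S$ for $\lceil(16\kappa/\Delta)^2\rceil$ probes. If a probe is not blocked, stop and return its iterate. Otherwise let $\hat q$ be the probed point with the least value of $h$.

**Step 3 (Descend or Expand).** Let $v'=(1-\frac1{4\ell})v$. If $h(\hat q)\le v'$, set $(\bar q,v,m)\leftarrow(\hat q,v',m/2)$, and call this a *descent*. Otherwise set $m\leftarrow\ell m$, and call this an *expansion*.

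**Step 4 (Return).** If $v>\Delta/2$, go to Step 2. Otherwise set $\Delta\leftarrow\Delta/2$ and go to Step 1.

The following two properties will be proved.

**Proposition 5.2 (Invariants).** Whenever Step 2 begins, $\Delta>\varepsilon$ and

$$\bar q\in C,\qquad h(\bar q)\le v,\qquad c^T\bar q+2m\le z^*+2\omega. \tag{5.1}$$

Moreover, $2m<z^*-c^T\bar q$ immediately after every expansion.

**Theorem 5.1 (Complexity).** On every instance, in every dimension, the run of Algorithm A is balanced and successful, and it uses $O(\ell N^2)$ ratio tests.

**Proof of Proposition 5.2:** We show at the same time that each stage is entered with

$$\|\bar q-x^0\|\le3\kappa-2\Delta,\qquad h(\bar q)\le\Delta,\qquad c^T\bar q\le z^*+\frac{\beta\varepsilon^2}{2\Delta}. \tag{5.2}$$

These inequalities hold after Step 0, because $x^*\in H\cap\mathcal B(x^0,\kappa)$. Step 1 moves $\bar q$ a distance Δ and lowers its cost by Δ, so (5.2) implies (5.1).

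A descent preserves (5.1), since $c^T\hat q+2(m/2)\le c^T\bar q+2m$.

To treat expansions, suppose that $z^*-c^T\bar q\le2\ell m$ when Step 2 begins. We have $x^*\in C$ and $\|x^*-\bar q\|\le4\kappa$. Hence the point

$$q'=\bar q+\frac{x^*-\bar q}{2\ell}$$

lies in $S$, and $h(q')\le(1-\frac1{2\ell})v$ by convexity. Proposition A.2 and the inequality $v>\Delta/2$ give

$$h(\hat q)\le\Big(1-\frac1{2\ell}\Big)v+\frac{\Delta}{8\ell}\le\Big(1-\frac1{4\ell}\Big)v,$$

so Step 3 is a descent. An expansion therefore occurs only if $2\ell m<z^*-c^T\bar q$. This proves the last assertion and shows that expansions preserve (5.1).

When a stage ends, $v\le\Delta/2$, so (5.1) gives (5.2) for the halved value of Δ. At that moment $\bar q$ is a point whose probe was blocked. Thus $\varepsilon<h(\bar q)\le\Delta/2$, and the next stage also has $\Delta>\varepsilon$. ■

**Proof of Theorem 5.1:** By Proposition 5.2, every probed point has cost at most

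$$z^*+2\omega=z^*+\beta\varepsilon^2/\Delta\le z^*+\beta\varepsilon .$$

By Proposition 5.1(iii), the run is balanced, and it is successful if it stops. It remains to count the probes.

A stage contains at most $6\ell$ descents, because $(1-\frac1{4\ell})^{6\ell}<\frac14$. Suppose it has made $f\ge1$ expansions. Immediately after the $f$-th,

$$(\Delta+\omega)\,2^{-6\ell}\,\ell^f\ \le\ 2m\ <\ z^*-c^T\bar q\ \le\ \min\{4\kappa,\ 2\bar\theta\Delta\}.$$

The last inequality uses $\|x^*-\bar q\|\le4\kappa$, Proposition 5.1(iv), and $h(\bar q)\le2\Delta$. It follows that

$$\ell^f\le2^{6\ell}\min\Big\{\frac{4\kappa}\Delta,\ \frac{4\bar\theta}{\beta}\Big(\frac\Delta\varepsilon\Big)^2\Big\}\le2^{6\ell+2}\Big(\frac\Delta\varepsilon\Big)^2\Lambda .$$

Since $\ell\ge2$ and $\Lambda\le\ell^\ell$, we obtain $f\le7\ell+2+2\log_2(\Delta/\varepsilon)$.

For each integer $j\ge0$, at most one stage has $2^j\varepsilon<\Delta\le2^{j+1}\varepsilon$. That stage executes Step 2 at most $13\ell+2j+5$ times, including a final interrupted search. Each execution uses at most $257N^2/4^j$ probes. The total is at most

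$$257N^2\sum_{j\ge0}4^{-j}(13\ell+2j+5)=O(\ell N^2). \qquad ■$$

## 6. Comments on Unbalanced Algorithms and on Low Dimension

This section shows that the factor $\ell$ is due to the requirement of balance, and that some dimension hypothesis like (3.1) is needed. We keep the normalizations of Section 5. Let $q^1$ be the point chosen in Step 0, and let $C=H\cap\mathcal B(x^0,3\kappa)$.

**Proposition 6.1 (Unbalanced Algorithms).** There is a deterministic algorithm that is successful on every instance and uses $\lceil36N^2\rceil$ ratio tests. Under (3.1), any algorithm that is successful with probability at least $2/3$ on every instance needs $\Omega(N^2)$ expected iterations on some instance.

**Theorem 6.1 (Low Dimension).** There is a deterministic algorithm whose run on every instance is balanced and successful and uses $O(d\ln(2N))$ ratio tests.

The bound of Theorem 6.1 has the same order as the classical bound for the unrestricted center-of-gravity method [11]. It is $O(N^2)$ when $d\le N^2/\ln(2N)$. Thus, when $\ell$ is large, the dimension required in (3.1) is best possible up to a polylogarithmic factor.

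**Proof of Proposition 6.1:** The lower bound is the case $i=K$ in the proof of Theorem 4.1, which does not use balance.

For the upper bound we use Polyak's switching rule [13]. Probe $q^k$. If the probe is blocked, let $g$ be the projection onto $H$ of the reported vector $a_j$. Otherwise let $g=\bar c$. Let $q^{k+1}$ be the projection onto $C$ of $q^k-\frac\varepsilon2\,g/\|g\|$. At the end, return the cheapest iterate of an unblocked probe.

Put $q^\circ=x^*-\frac\varepsilon2\bar c$. Every $q\in H$ within distance $\varepsilon/2$ of $q^\circ$ satisfies $h(q)\le\varepsilon$ and $c^Tq\le z^*$. Suppose that the probe of $q^k$ is blocked or that $c^Tq^k>z^*$. Then $g^T(q^k-q)>0$ for all such $q$. Hence $g\neq0$ and $g^T(q^k-q^\circ)\ge\frac\varepsilon2\|g\|$, so

$$\|q^{k+1}-q^\circ\|^2\le\|q^k-q^\circ\|^2-\varepsilon^2/4 .$$

Since $\|q^1-q^\circ\|<3\kappa$, this cannot happen in all of the first $\lceil36N^2\rceil$ probes. Some unblocked probe therefore has $c^Tq^k\le z^*$. The returned point has gap ε and costs at most $z^*$. ■

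**Proof of Theorem 6.1:** We maintain

$$\bar q\in C,\qquad h(\bar q)\le v,\qquad c^T\bar q+2m\le z^*, \tag{6.1}$$

starting from $\bar q=q^1-\kappa\bar c$, $v=2\kappa$ and $m=\kappa/2$. We also keep a model $\hat h\le h$, which is the maximum of zero and the affine pieces of $h$ stored so far. For $a>0$, let

$$S(a)=\{q\in C:\ c^Tq\le c^T\bar q+m,\ \ \hat h(q)\le av\}.$$

A *round* repeats the following operations.

(a) If $S(3/4)$ is empty, double $m$ and end the round. This is an expansion.

(b) Otherwise probe the center of gravity $\hat q$ of $S(7/8)$. If the probe is not blocked, stop and return its iterate.

(c) If $h(\hat q)\le7v/8$, set $(\bar q,v,m)\leftarrow(\hat q,7v/8,m/2)$ and end the round. This is a descent. Otherwise store the reported piece.

If $z^*-c^T\bar q\le4m$, then $\bar q+(x^*-\bar q)/4\in S(3/4)$. So expansions preserve (6.1), and descents do so as before. Every probed point costs at most $z^*$. The run is therefore balanced, and it is successful if it stops.

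Since $v>\varepsilon$ throughout, the number $s$ of descents is at most $\log_{8/7}(2N)$. After $f$ expansions and $s$ descents, $m=2^{f-s}\kappa/2$. By (6.1), $m\le2\kappa$, so $f\le s+2$. Hence there are $O(\ln(2N))$ rounds, and at all times

$$1\ \ge\ \mu:=\frac{\min\{m,v\}}{6\kappa}\ \ge\ (2N)^{-O(1)} .$$

We compare volumes in $H$ by means of three homotheties.

First, the homothety with center $\bar q$ and ratio μ maps $C$ into $S(2)$. Thus at all times

$$\operatorname{vol}S(2)\ge\mu^d\operatorname{vol}C. \tag{6.2}$$

Second, a homothety with center in $S(3/4)$ and ratio $1/10$ maps $S(2)$ into $S(7/8)$. So before every probe, $\operatorname{vol}S(2)\le10^d\operatorname{vol}S(7/8)$. In particular, the center of gravity in (b) is well defined.

Third, consider the update that ends a round. The new set $S(2)$ lies in $\{q\in C: c^Tq\le c^T\bar q+2m,\ \hat h(q)\le2v\}$, written with the old values of $\bar q$, $m$ and $v$. The homothety with the old center $\bar q$ and ratio $1/2$ maps this set into the old $S(2)$. The update therefore multiplies $\operatorname{vol}S(2)$ by at most $2^d$.

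Now let a round begin with $\operatorname{vol}S(2)=V$ and make $k$ probes. By Proposition A.3, each probe before the last multiplies $\operatorname{vol}S(7/8)$ by at most $1-1/e$. When the round ends, or when the algorithm stops, we thus have

$$\operatorname{vol}S(2)\le20^d(1-1/e)^{k-1}V .$$

This also holds if $k=0$. Multiplying over the $O(\ln(2N))$ rounds and using (6.2) bounds the total number of probes by $O(d\ln(2N))$. ■

**Remark 6.1 (The Number of Inequalities).** The fixed polytope $W$ may have exponentially many facets, but it serves only to satisfy the outer inclusion in A(ii). The upper bounds use that inclusion only through $\|x^*-x^0\|\le\kappa r$. If the inclusion is replaced by this condition, with trial points still confined to $\mathcal B(x^0,3\kappa r)$, all of the proofs remain valid. One can then take $W=\{\rho\ge0\}$, and the hard programs have only $O(\ell N^2)$ inequalities.

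## 7. Open Questions

**Intermediate Dimensions.** Theorems 4.1 and 6.1 do not determine the price of balance when $d$ is close to $N^2$. We do not know whether it is unbounded for $d=\lceil N^2\rceil$.

**Randomization and Violations.** Theorem 4.2 selects its instance after seeing the run, so its proof does not cover randomized algorithms that may fail. Can such an algorithm finish in $O(N^2)$ iterations with only $o(N^2)$ unbalanced iterates?

**Barrier Information.** A Newton step for the logarithmic barrier combines information from all of the inequalities, so the concealment argument of Section 3 does not apply to it. We do not know whether balance has an unbounded price for algorithms that combine barrier derivatives with steps of unrestricted length.

## Appendix

The following published results are used above.

**Proposition A.1** ([3], Theorem II.13). Let a $D\times J$ matrix, $J\le D$, have independent Gaussian entries with mean zero and variance $1/D$. For $s>0$, with probability at least $1-2e^{-Ds^2/2}$, all of its singular values are within $\sqrt{J/D}+s$ of $1$.

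**Proposition A.2** ([12], Section 3.2.3). Let $S$ be a closed convex set lying within distance $L$ of a starting point in $S$. Let $h$ be convex, with an oracle that returns subgradients of norm at most $1$. The projected subgradient method with $G$ evaluations and step size $L/\sqrt G$ evaluates a point with $h\le\min_Sh+L/\sqrt G$.

**Proposition A.3** ([7]). A half-space whose interior does not contain the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.

## References

[1] K.M. Anstreicher, "A combined phase I – phase II projective algorithm for linear programming," Mathematical Programming 43 (1989) 209–223.

[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy, "Level-set methods for convex optimization," Mathematical Programming 174 (2019) 359–390; arXiv:1602.01506.

[3] K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

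[4] Q. Deng, G. Lan and Z. Lin, "Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization," arXiv:2412.06319.

[5] R.M. Freund, "A potential reduction algorithm with user-specified Phase I – Phase II balance for solving a linear program from an infeasible warm start," SIAM Journal on Optimization 5 (1995) 247–268.

[6] R.M. Freund, "Following a 'balanced' trajectory from an infeasible point to an optimal linear programming solution with a polynomial-time algorithm," MIT Working Paper 3453-92-MSA, 1992; Mathematics of Operations Research 21 (1996) 839–859. Statement numbers refer to the working paper.

[7] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific Journal of Mathematics 10 (1960) 1257–1261.

[8] Z. Harchaoui, A. Juditsky and A. Nemirovski, "Conditional gradient algorithms for norm-regularized smooth convex optimization," Mathematical Programming 152 (2015) 75–112.

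[9] D. den Hertog, C. Roos and T. Terlaky, "A build-up variant of the logarithmic barrier method for LP," Operations Research Letters 12 (1992) 181–186.

[10] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New variants of bundle methods," Mathematical Programming 69 (1995) 111–147.

[11] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[12] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[13] B.T. Polyak, "A general method of solving extremum problems," Soviet Mathematics Doklady 8 (1967) 593–597.

[14] T. Radzik, "Newton's method for fractional combinatorial optimization," Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science (1992) 659–669.

[15] J. Renegar, "'Efficient' subgradient methods for general convex optimization," SIAM Journal on Optimization 26 (2016) 2649–2676.

[16] B. Woodworth and N. Srebro, "Lower bound for randomized first order convex optimization," arXiv:1709.03594.

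[17] Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," Mathematics of Operations Research 19 (1994) 53–67.
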